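\documentclass[12pt,fleqn]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title[Spreading and waves in a generalized contact process]{Extinction, spreading and traveling waves in a mean-field generalized contact process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{Keywords: generalized contact process, mean field, Lyapunov functional, spreading, traveling waves}

\begin{document}

\maketitle

\noindent{\bf Abstract.}
We study the mean-field contact process with $k\geq2$ stages, infection rate $\lambda$, and a bounded symmetric kernel of finite range. If $k=2$ and $\lambda>1$, or if $\lambda\geq2$ and $k$ is arbitrary, every solution in $\R^d$ either dies out pointwise or converges to the sustaining state on a linearly growing region. For these parameters we also prove the spreading from a large region and the existence of traveling fronts conjectured by Chariker and Lebowitz. Some restriction on the parameters is needed for the dichotomy: for suitable kernels, large $k$ and $\lambda$ close to $1$ we construct periodic waves which violate it.

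\section{Introduction}

The generalized contact process of Chariker and Lebowitz \cite{CL} describes individuals, or neurons, whose state takes the values $0,1,\ldots,k$. Only the state $k$ is infectious. An individual in that state returns to $0$ at rate one. Any other individual moves up one step at a rate equal to $k\lambda$ times the infectious fraction of its neighborhood, weighted by a kernel $J$. When the range of the interaction is large the fractions $v_j(x,t)$ in the various states obey closed equations. These were derived from the particle system by Chariker, De Masi, Lebowitz and Presutti \cite{CDLP}.

The main result of \cite{CL} is that for $\lambda>1$ the equations on a periodic box have a unique stationary state $\bar v$ with $v_k>0$, the sustaining state, and that it is linearly stable. The global behavior was determined there for spatially uniform data and for $k=1$. For $k\geq2$ the healthy state $(1,0,\ldots,0)$ is also linearly stable, and the equations do not preserve the natural order. On the basis of simulations with $k=2$, it was conjectured in \cite{CL} that a solution which starts at $\bar v$ on a large enough region converges to $\bar v$ at every point. It was also conjectured that traveling fronts exist for $k\geq2$, and that they are unique and stable. Related models in which infection requires repeated contacts show bistability \cite{DW} and, with state-dependent mobility, pattern formation \cite{MN}. For the present equations we know of no published result on long-time behavior beyond \cite{CL}.

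Here we replace linear stability by a description of all solutions. We take $J$ bounded, symmetric and of finite range, and assume that
\begin{align}
k=2\ \text{ and }\ \lambda>1,\qquad\text{or}\qquad k\geq2\ \text{ and }\ \lambda\geq2. \label{eq:H}
\end{align}
Under (\ref{eq:H}), either the total activity at each point is bounded by a constant independent of the initial data, or $\bar v$ invades all of $\R^d$ at a positive speed. The second case occurs whenever the data are close to $\bar v$ on a large ball (Theorem \ref{th:1}). In one dimension we construct a wave moving into the healthy state for every $k\geq2$ and $\lambda>1$, and show that under (\ref{eq:H}) it leaves $\bar v$ behind it (Theorem \ref{th:2}). We do not prove uniqueness or stability of this wave. Finally we show that the dichotomy is false for some $k$, $J$ and $\lambda>1$, although $\bar v$ is linearly stable there (Theorem \ref{th:3}).

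\section{Macroscopic Equations}

We write $|\cdot|$ for the $\ell^1$ norm, both of points and of vectors. A \emph{kernel} is a bounded measurable function $J\geq0$ on $\R^d$ with $J(x)=J(-x)$ and $\int J=1$, which vanishes for $|x|$ larger than some $\rho<\infty$. Throughout, $k\geq2$ and $\lambda>1$. Let $e_0,\ldots,e_k$ be the standard basis of $\R^{k+1}$ and let $\Sigma$ be the set of probability vectors. Put
\[
a=k\lambda,\qquad b=e_k-e_0,\qquad Ae_j=e_{j+1}-e_j\ \ (j<k),\qquad Ae_k=0 .
\]
The equations of \cite{CL} for $v=(v_0,\ldots,v_k)$ are
\begin{align}
\partial_tv=aR\,Av-u\,b,\qquad u=v_k,\qquad R=J*u. \label{eq:main}
\end{align}
The initial condition is any Borel function from $\R^d$ to $\Sigma$. Periodic data give the problem on a box. Equation (\ref{eq:main}) is a locally Lipschitz ODE in the space of bounded Borel functions, and for given $R\geq0$ it is the forward equation of a Markov chain at each $x$. It therefore has a unique global solution, with values in $\Sigma$.

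We record two consequences of (\ref{eq:main}). The mean level $w=k^{-1}\sum_jjv_j\in[0,1]$ satisfies
\begin{align}
\partial_tw=\lambda R(1-u)-u. \label{eq:w}
\end{align}
Next, following the treatment of the uniform case in \cite{CL}, fix $x$, let $dr/dt=aR$, and put $H_j(r)=e^{-r}r^j/j!$. For $j<k$, variation of constants gives
\begin{align}
v_j(t)=\sum_{i\leq j}H_{j-i}\big(r(t)-r(t_0)\big)v_i(t_0)+\int_{t_0}^tH_j\big(r(t)-r(s)\big)u(s)\,ds. \label{eq:duh}
\end{align}
The function $G=\sum_{j<k}H_j$ satisfies $G(0)=1$, $G'=-H_{k-1}$ and $\int_0^\infty G=k$.

In sections \ref{sec:3}--\ref{sec:5} the letter $C$ denotes positive constants depending only on $k,\lambda,J$.

\section{The Sustaining State}\label{sec:3}

The sustaining state is given by $\bar v_j=1/a$ for $j<k$ and $\bar v_k=\bar u=1-1/\lambda$. Define the matrix $Q$ by
\[
Qf=a\bar u\,Af-f_k\,b .
\]
It is the forward generator of the chain which jumps from $j<k$ to $j+1$ at rate $a\bar u$ and from $k$ to $0$ at rate one. This chain is irreducible with stationary law $\bar v$. Hence there is $\mu_0>0$ such that $|e^{sQ}f|\leq Ce^{-\mu_0s}|f|$ whenever $\sum_jf_j=0$.

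Let $f=v-\bar v$. Since $aA\bar v=b$, we have $\partial_tf=aRAf+(R-u)b$. Using $R-\bar u=J*f_k$, we can write this in two ways:
\begin{align}
\partial_tf&=Qf+a(R-\bar u)Av, \label{eq:f1}\\
\bar u\,\partial_tf&=R\,Qf+u\,(J*f_k)\,b. \label{eq:f2}
\end{align}
Both forms are exact. The second is useful because its two terms have the weights $R$ and $u$, which the symmetry of $J$ exchanges. The effect of the last term is measured by
\[
\kappa=\int_0^\infty\big|(e^{sQ}b)_k\big|\,ds ,
\]
which we bound by the classical independent coupling.

\begin{lemma}\label{lem:kappa}
For every $k$ we have $\kappa<1/(\lambda-1)$.
\end{lemma}

\begin{proof}
Let $X$ and $X'$ be independent copies of the chain, started at $k$ and at $0$. Let $T$ be the first time at which both are at $k$. By the strong Markov property,
\[
(e^{sQ}b)_k=\mathbb P(X_s=k,\ s<T)-\mathbb P(X'_s=k,\ s<T).
\]
The two events are disjoint, and both have positive probability for $s>0$. So $\kappa<T_1$, where $T_1$ is the expected time before $T$ during which exactly one copy is at $k$.

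The pair is an irreducible chain with stationary law $\bar v\otimes\bar v$. It stays at $(k,k)$ for a mean time $1/2$ and then jumps to $(k,0)$ or $(0,k)$. The expected time spent in a set during one cycle from $(k,k)$ is proportional to the stationary probability of that set (see \cite[Ch.~3]{Norris}). Therefore
\[
T_1=\frac12\cdot\frac{2\bar u(1-\bar u)}{\bar u^2}=\frac1{\lambda-1}.\qedhere
\]
\end{proof}

\section{A Lyapunov Functional}\label{sec:4}

\begin{lemma}\label{lem:V}
Assume (\ref{eq:H}). There are $q\in\{1,2\}$, $\gamma>0$, a Lipschitz function $V:\Sigma\to[0,1]$ with $C^{-1}|v-\bar v|^q\leq V(v)\leq C|v-\bar v|^q$, and a continuous antisymmetric function $S$ on $[0,1]^2$ with
\begin{align}
|S(u,u')|\leq C\big(u'|u-\bar u|^q+u|u'-\bar u|^q\big), \label{eq:S}
\end{align}
such that along every solution, for every $x$ and almost every $t$,
\begin{align}
\partial_tV\leq-2\gamma RV+\int J(x-y)\,S\big(u(x,t),u(y,t)\big)\,dy. \label{eq:V}
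\end{align}
\end{lemma}

The bound $V\leq1$ can be arranged at the end, by multiplying $V$ and $S$ by a constant. We prove the lemma separately in the two cases of (\ref{eq:H}).

\head{The $\boldsymbol{\lambda\geq2}$ case.} On vectors with zero sum define the norm
\[
\|f\|=\int_0^\infty\Big(\big|(e^{sQ}f)_k\big|+\delta_0\big|e^{sQ}f\big|\Big)ds .
\]
By Lemma \ref{lem:kappa} we can choose $\delta_0>0$ so that $\|b\|\leq1$. Let $V=\|v-\bar v\|$. As $h\downarrow0$,
\[
\|e^{hQ}f\|=\|f\|-h\big(|f_k|+\delta_0|f|\big)+o(h),
\]
and by (\ref{eq:f2}), $f(t+\bar uh)=e^{hRQ}f(t)+hu(J*f_k)b+o(h)$. The triangle inequality gives
\[
\bar u\,\partial_tV\leq-\delta_0R|f|-R|f_k|+u\,J*|f_k| .
\]
This implies (\ref{eq:V}) with $q=1$ and $S(u,u')=(u|u'-\bar u|-u'|u-\bar u|)/\bar u$.

\head{The $\boldsymbol{k=2}$ case.} Here $f_0=-f_1-f_2$, and
\[
\partial_tf_1=-aR(2f_1+f_2),\qquad \partial_tf_2=aRf_1+R-u .
\]
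We start from a sum of squares, as was done for $k=1$ in \cite{CL}, and add a cross term in the manner of hypocoercivity \cite{Villani}:
\[
V=\tfrac12(f_1^2+f_2^2)+\tfrac17f_1(u^2-\bar u^2).
\]
Since $u^2-\bar u^2=(u+\bar u)f_2$ and $\bar u\leq u+\bar u\leq2$, this is comparable to $|f|^2$. Let $S(u,u')=\frac12[(u'-\bar u)^2-(u-\bar u)^2]$. Then $(u-\bar u)(u'-u)=S(u,u')-\frac12(u'-u)^2$, so by Jensen's inequality
\[
\partial_t\tfrac12(f_1^2+f_2^2)=-2aRf_1^2+f_2(R-u)\leq-2aRf_1^2-\tfrac12(R-u)^2+\int JS\,dy .
\]
For the cross term we use $2f_1f_2+f_2^2\geq\frac12f_2^2-2f_1^2$ and
\[
2uf_1(R-u)=2Rf_1(R-u)-2f_1(R-u)^2\leq Rf_1^2+3(R-u)^2 .
\]
These give
\begin{align*}
\partial_t\big[f_1(u^2-\bar u^2)\big]&=-aR(u+\bar u)(2f_1f_2+f_2^2)+2auRf_1^2+2uf_1(R-u)\\
&\leq-\tfrac12a\bar uRf_2^2+(6a+1)Rf_1^2+3(R-u)^2 .
\end{align*}
Adding, we get $\partial_tV\leq-aRf_1^2-\frac1{14}a\bar uRf_2^2+\int JS\,dy$, which implies (\ref{eq:V}) with $q=2$.

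To check (\ref{eq:S}) we may suppose $u\geq u'$. If $u'\geq\bar u/2$ the bound is immediate. Otherwise $u(u'-\bar u)^2\geq u\bar u^2/4$, while $|S|\leq u-u'\leq u$. This proves Lemma \ref{lem:V}. \qed

\head{Localization.} Let $\chi(x)=(\alpha/2)^de^{-\alpha|x|}$, so that $\int\chi=1$. For $|x-y|\leq\rho$ we have $|\chi(x)-\chi(y)|\leq(e^{\alpha\rho}-1)\min\{\chi(x),\chi(y)\}$. By antisymmetry and (\ref{eq:S}),
\[
\iint\chi(x)J(x-y)S=\frac12\iint\big(\chi(x)-\chi(y)\big)J(x-y)S\leq C(e^{\alpha\rho}-1)\int\chi RV .
\]
We fix $\alpha>0$ so small that the last coefficient is at most $\gamma$. Then, for almost every $t$,
\begin{align}
\frac d{dt}\int\chi V\leq-\gamma\int\chi RV. \label{eq:diss}
\end{align}

\section{Extinction or Spreading}\label{sec:5}

\begin{theorem}\label{th:1}
Let $J$ be a kernel on $\R^d$ and assume (\ref{eq:H}). There are positive constants $K,\alpha,\mu,\delta,M,C$, depending only on $k,\lambda,J$, such that every solution of (\ref{eq:main}) has exactly one of the following two properties.
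\begin{enumerate}
\item[(a)] For every $x$, $\int_0^\infty v_k(x,t)\,dt\leq K$, and $v(x,t)$ converges as $t\to\infty$ to a limit whose last component is zero.
\item[(b)] There is a constant $C_v$ such that $|v(x,t)-\bar v|\leq C_v\,e^{\alpha|x|-\mu t}$ for all $x$ and all $t\geq0$.
\end{enumerate}
If $|v(x,0)-\bar v|\leq\delta$ for $|x|<M$, then (b) holds, whatever the data elsewhere. If $|v(x,0)-\bar v|\leq\delta$ for all $x$, then
\[
\sup_x|v(x,t)-\bar v|\leq Ce^{-\mu t}\sup_x|v(x,0)-\bar v| .
\]
\end{theorem}

In case (b) the convergence is uniform on $|x|\leq ct$ for every $c<\mu/\alpha$. On a periodic box it is uniform and exponentially fast.

The difficulty in using (\ref{eq:diss}) is that there is no dissipation where $R=0$. However, $u$ and $V$ have no common zero on $\Sigma$, so there is $\eta\in(0,1)$ with
\begin{align}
u+V\geq2\eta\qquad\text{on }\Sigma. \label{eq:eta}
\end{align}
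On the way from a point where $u$ is large to one where $V$ is large, there must therefore be a place where both $R$ and $V$ are appreciable. We make this quantitative by the method of canonical paths \cite{DS}.

\begin{lemma}\label{lem:prod}
For every Borel function $v:\R^d\to\Sigma$,
\[
\Big(\int\chi u\Big)\Big(\int\chi V\Big)\leq C\int\chi RV .
\]
\end{lemma}

\begin{proof}
Let $n\geq1$ and let $(u_i,V_i)\in[0,1]^2$, $0\leq i\leq n$, satisfy $u_i+V_i\geq2\eta$. Then
\begin{align}
\eta^2u_0V_n\leq\sum_{i=1}^nu_{i-1}V_i. \label{eq:chain}
\end{align}
Indeed, let $i$ be the first index in $\{1,\ldots,n\}$ with $V_i\geq\eta$, or $i=n$ if there is none. Then $V_i\geq\eta V_n$. Also $u_{i-1}\geq\eta u_0$, because either $i=1$ or $V_{i-1}<\eta$.

Apply (\ref{eq:chain}) to the values at three points $z,y,x$ and integrate against $\chi(x)J(x-y)J(y-z)$. Since $J*\chi\leq e^{\alpha\rho}\chi$, we obtain
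\[
\int\chi V\,(J*J*u)\leq C\int\chi RV .
\]
The function $J*J$ is continuous, and $J*J(0)=\int J^2>0$. Partition $\R^d$ into cubes $l(i+[0,1)^d)$, $i\in\Z^d$, with $l$ so small that $J*J(x-y)$ is bounded below by a positive constant for $x,y$ in equal or adjacent cubes. The averages $u_i,V_i$ over the cubes still satisfy (\ref{eq:eta}). Let $\pi$ be the product probability on $\Z^d$ with $\pi_i$ proportional to $e^{-\alpha l|i|}$. On the $i$th cube $\chi$ is comparable to $\pi_i$. So it suffices to prove
\begin{align}
\sum_{i,j}\pi_i\pi_ju_iV_j\leq C\sum_{|p-p'|\leq1}\pi_{p'}u_pV_{p'}. \label{eq:paths}
\end{align}

The terms with $i=j$ are already bounded by the right side. For $i\neq j$, join $i$ to $j$ by the shortest lattice path which changes the coordinates in their natural order, and apply (\ref{eq:chain}) along it. Suppose that this path steps from $p$ to $p'$ in coordinate $s$. Then $j_r=p'_r$ for $r<s$, $i_r=p'_r$ for $r>s$, and $\max(|i_s|,|j_s|)\geq|p'_s|$. The marginals of $\pi$ have geometric tails, so the set of such pairs $(i,j)$ has $\pi\otimes\pi$ measure at most $C\pi_{p'}$. This gives (\ref{eq:paths}).
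\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
Put
\[
E_z(t)=\int\chi(x-z)V(v(x,t))\,dx,\qquad U_z(t)=\int\chi(x-z)u(x,t)\,dx .
\]
By (\ref{eq:diss}), (\ref{eq:eta}), Lemma \ref{lem:prod} and translation invariance, there is $\gamma_1>0$ such that
\begin{align}
E_z'\leq-\gamma_1U_zE_z,\qquad U_z+E_z\geq2\eta,\qquad E_z\leq1. \label{eq:E}
\end{align}

Suppose first that $E_z(t)>\eta$ for all $z$ and $t$. Then $\gamma_1\int_0^\infty U_z\,dt\leq\log(1/\eta)$. Since $J\leq C\chi$, we have $R(z,t)\leq CU_z(t)$. Together with $\partial_tu\leq aR-u$, this bounds $\int_0^\infty R\,dt$ and $\int_0^\infty u\,dt$ by constants. Hence $\partial_tv(z,\cdot)$ is integrable, and (a) follows.

Suppose instead that $E_z(t_0)\leq\eta$ for some $z$ and $t_0$. By (\ref{eq:E}), $U_z\geq\eta$ from then on, so $E_z(t)\leq E_z(t_0)e^{-\gamma_1\eta(t-t_0)}$. For every $x$,
\[
|R(x,t)-\bar u|^q\leq\big(J*|f_k|^q\big)(x,t)\leq CE_x(t)\leq Ce^{\alpha|x-z|}E_z(t).
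\]
Fix $0<\mu<\min(\mu_0,\gamma_1\eta/q)$. The vector $Av$ has zero sum, so variation of constants in (\ref{eq:f1}) yields
\begin{align}
|f(x,t)|\leq Ce^{-\mu(t-t_0)}\Big(|f(x,t_0)|+e^{\alpha|x-z|}E_z(t_0)^{1/q}\Big),\qquad t\geq t_0. \label{eq:decay}
\end{align}
This gives (b). The two properties clearly exclude each other.

If $|f(x,0)|\leq\delta$ for $|x|<M$, then $E_0(0)\leq C\delta^q+\int_{|x|\geq M}\chi$. This is at most $\eta$ for small $\delta$ and large $M$. If $|f(x,0)|\leq\delta$ everywhere, then $E_x(0)\leq C\sup|f(\cdot,0)|^q\leq\eta$ for all $x$, and the last assertion is (\ref{eq:decay}) with $z=x$ and $t_0=0$.
\end{proof}

\section{Traveling Wave Solutions}\label{sec:6}

Let $d=1$. A traveling wave is a solution of the form $v(x-ct)$. Its profile $v:\R\to\Sigma$ satisfies
\begin{align}
-cv'=aR\,Av-v_k\,b, \label{eq:tw}
\end{align}
with $R=J*v_k$. Planar waves in $\R^d$ reduce to this case, since a one-dimensional marginal of a kernel is a kernel.

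\begin{theorem}\label{th:2}
For every kernel $J$ on $\R$, every $k\geq2$ and every $\lambda>1$, there is a nonconstant traveling wave with $c>0$ and $v(+\infty)=(1,0,\ldots,0)$. If (\ref{eq:H}) holds, every such wave converges exponentially to $\bar v$ at $-\infty$.
\end{theorem}

We shall twice use the following test function. Given a kernel $J$ and $\vartheta<1$, for large $l$ we have
\begin{align}
J*\phi\geq\vartheta\phi,\qquad\text{where }\ \phi(\xi)=\sin(\pi\xi/l)\,\mathbf 1_{[0,l]}(\xi). \label{eq:phi}
\end{align}
Indeed $\phi(\xi)\geq\sin(\pi\xi/l)$ on $[-l,2l]$. So for $l\geq\rho$ we have $J*\phi\geq\phi\int J(y)\cos(\pi y/l)\,dy$ on $[0,l]$.

\head{Existence.} We solve a problem on $[-n,n]$ with a normalization that selects the speed, following the scheme of \cite{BNS}. Extend a continuous function $u:[-n,n]\to[0,1]$ by $1$ on the left and by $0$ on the right, and let $R=J*u$. For $c>0$ solve the linear equation (\ref{eq:tw}) from $v(n)=e_0$ toward the left. The solution stays in $\Sigma$. Put
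\[
\mathcal T(u,c)=v_k,\qquad \mathcal N(u,c)=\frac ac\int_0^nR,\qquad\theta=\frac1{2a},\qquad \mathcal M(\sigma)=\int J(y)e^{\sigma y}dy .
\]
Since $k\geq2$ and $-c(1-v_0)'\leq aR$,
\begin{align}
v_{k-1}(\xi)\leq1-v_0(\xi)\leq\frac ac\int_\xi^nR. \label{eq:ahead}
\end{align}

Suppose now that $u=\mathcal T(u,c)$. We claim that if $av_{k-1}\leq p$ on $[\xi_1,n]$, and $\sigma>0$ satisfies $p\mathcal M(\sigma)<1+c\sigma$, then
\begin{align}
u(\xi)\leq e^{-\sigma(\xi-\xi_1)}\qquad\text{for all }\xi\in\R. \label{eq:comp}
\end{align}
Otherwise $u(\xi)e^{\sigma\xi}$ attains its positive maximum over $\R$ at a point of $(\xi_1,n)$. There $u'=-\sigma u$ and $R\leq\mathcal M(\sigma)u$, which contradicts $-cu'\leq pR-u$. We draw three conclusions, valid for large $n$.

\smallskip
(i) \emph{If $c=c_+:=a\mathcal M(1)$, then $\mathcal N<\theta$.} Indeed (\ref{eq:comp}) with $p=a$, $\sigma=1$, $\xi_1=-n$ gives $\mathcal N\leq e^{-n}$.

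\smallskip
(ii) \emph{Fix $\sigma>0$ with $\mathcal M(\sigma)<2$. If $\mathcal N\leq\theta$, then $R(\xi)\leq2e^{-\sigma\xi}$.} This follows from (\ref{eq:ahead}) and (\ref{eq:comp}) with $p=1/2$, $\xi_1=0$.

\smallskip
(iii) \emph{There is $c_-\in(0,c_+)$, independent of $n$, such that $\mathcal N\leq\theta$ implies $c>c_-$.} Choose $\vartheta<1$ and $\eta_0\in(0,1/2)$ with $1+\lambda\eta_0<\lambda\vartheta$. Since $R(-n)\geq1/2$, there is a largest point $\xi_0>-n$ at which $R=\eta_0$. To its right $R<\eta_0$, and by (ii) it is bounded above independently of $n$. Translate the function $\phi$ of (\ref{eq:phi}) so that its support is $[\xi_0,\xi_0+l]\subset[-n,n]$. Then $\vartheta\int\phi u\leq\int\phi R$. Testing (\ref{eq:w}) against $\phi$ gives
\[
c\geq c\int w\phi'=\int\phi\,(\lambda R-u-\lambda Ru)\geq\Big(\lambda-\frac{1+\lambda\eta_0}\vartheta\Big)\int\phi R .
\]
The modulus of continuity of $R$ is controlled by $J$ alone, and $R(\xi_0)=\eta_0$. So the right side is bounded below by a positive constant.

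\smallskip
Let $\Pi$ be the nearest point projection of $\R$ onto $[c_-,c_+]$. The map
\[
(u,c)\mapsto\big(\mathcal T(u,c),\ \Pi(c+\mathcal N(u,c)-\theta)\big)
\]
sends $C([-n,n];[0,1])\times[c_-,c_+]$ continuously into itself. Its image is precompact because $v'$ is uniformly bounded. By Schauder's theorem it has a fixed point. If $\mathcal N>\theta$ there, then $c=c_+$, contrary to (i). If $\mathcal N<\theta$, then $c=c_-$, contrary to (iii). Hence $\mathcal N=\theta$.

Let $n\to\infty$ along a subsequence on which the speeds converge and the profiles converge locally uniformly. The limit is a traveling wave with $c\in[c_-,c_+]$. By (ii) and (\ref{eq:ahead}) it satisfies $v(+\infty)=e_0$. By dominated convergence $\frac ac\int_0^\infty R=\theta$, so it is not constant.

\head{The state behind the wave.} Assume (\ref{eq:H}) and apply Theorem \ref{th:1} to a wave as in Theorem \ref{th:2}. Case (b) gives the desired convergence. In case (a) we have $\int_{-\infty}^xu\leq cK$ for all $x$, so the wave is a pulse with $u\in L^1(\R)$. We show that this is impossible.

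Observe the pulse at $x=0$, and regard $v,u,R$ as functions of $t\in\R$. Then $R=J_c*u$ with the kernel $J_c(t)=cJ(ct)$. Also $v(-\infty)=e_0$, and $v(+\infty)=v^*$ exists with $v^*_k=0$. Put
\[
N(t)=\int_t^\infty u,\qquad P(t)=\int_t^\infty R=J_c*N(t),\qquad y=a\int_\R u=a\int_\R R .
\]
Since $u\not\equiv0$ and $\dot u\geq-u$, we have $y>0$ and $N>0$ everywhere. Since $N$ is nonincreasing and $J_c$ is even, $P\geq N/2$. Letting $t_0\to-\infty$ in (\ref{eq:duh}), with $r(t)=y-aP(t)$, we get for $j<k$
\begin{align}
v_j(t)&=H_j(r(t))+\int_{-\infty}^tH_j\big(r(t)-r(s)\big)u(s)\,ds, \label{eq:vt}\\
v_j^*&=H_j(y)+\int_\R H_j(aP)\,u\,dt. \label{eq:vstar}
\end{align}

We claim that
\begin{align}
av^*_{k-1}\leq1. \label{eq:sub}
\end{align}
If not, then $\dot u\geq pR-u$ for some $p>1$ and all large $t$. Integration gives $N\geq pJ_c*N$ for large $t$. Take $\phi$ as in (\ref{eq:phi}) for the kernel $J_c$, with $p\vartheta>1$, and translate it far to the right. Then $\int N\phi\geq p\vartheta\int N\phi$, which is absurd.

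\head{No pulses for $\boldsymbol{\lambda\geq2}$.} Write $H=H_{k-1}$, and note that $a\geq2k$. Sum (\ref{eq:vstar}) over $j<k$ and use $P\geq N/2$. This gives
\[
1\leq G(y)+\int_\R G(aN/2)\,u\,dt=G(y)+\frac2a\int_0^{y/2}G\leq G(y)+\frac1k\int_0^{y/2}G ,
\]
that is,
\begin{align}
\int_{y/2}^\infty G\leq kG(y). \label{eq:G}
\end{align}
We distinguish three ranges of $y$.

Let $y\leq k-1$. Then $H$ is strictly increasing on $[0,y]$, and $r(t)<y$. By (\ref{eq:vt})--(\ref{eq:sub}), $av_{k-1}(t)<1$ for all $t$. Integrating $\dot u=aRv_{k-1}-u$ over $\R$ gives $\int u<\int R$, a contradiction.

Let $k-1<y<2k-2$. The ratio
\[
\frac{G(z)}{H(z)}=\sum_{i=0}^{k-1}\frac{(k-1)!}{(k-1-i)!}\,z^{-i}
\]
is convex in $z>0$. It is at most $k$ at $z=k-1$ and less than $2$ at $z=2k-2$. So it is less than $2k-z$ between these points. By (\ref{eq:vstar}) and (\ref{eq:sub}), $H(y)\leq1/(2k)$. Hence $kG(y)<k-y/2\leq\int_{y/2}^\infty G$, contrary to (\ref{eq:G}).

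Let $y\geq2k-2$. Since $G$ is strictly decreasing and $\int_y^\infty G\geq\int_y^\infty H=G(y)$, we have $\int_{y/2}^\infty G>(y/2+1)G(y)\geq kG(y)$. This again contradicts (\ref{eq:G}).

\head{No pulses for $\boldsymbol{k=2}$.} Let $I(z)=\int_{-\infty}^zJ_c$. Then $P(t)=\int I(s-t)u(s)\,ds$ and $I(z)+I(-z)=1$. For every $T\geq-\infty$,
\[
\int_T^\infty Pu\,dt\geq\int_T^\infty\!\!\int_T^\infty I(s-t)u(s)u(t)\,ds\,dt=\tfrac12N(T)^2=\int_T^\infty Nu\,dt .
\]
As $e^{-aP(t)}$ is positive and nondecreasing, it follows that $\int e^{-aP}(P-N)u\,dt\geq0$. By convexity $e^{-aN}\geq e^{-aP}+ae^{-aP}(P-N)$, so
\[
\int e^{-aP}u\,dt\leq\int e^{-aN}u\,dt=\frac{1-e^{-y}}a .
\]
Inserting this in (\ref{eq:vstar}) for $j=0$, and using $v_1^*=1-v_0^*$, we find $av_1^*\geq(a-1)(1-e^{-y})$. With (\ref{eq:sub}) this gives $a-2\leq(a-1)e^{-y}$. On the other hand, integrating (\ref{eq:w}) gives $v_1^*/2\leq(\lambda-1)y/a$. Altogether
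\[
(a-1)(1-e^{-y})\leq av_1^*\leq(a-2)y\leq(a-1)ye^{-y}.
\]
Thus $e^y-1\leq y$, which is false for $y>0$. This completes the proof of Theorem \ref{th:2}. \qed

\section{Periodic Waves for $\lambda$ Close to $1$}\label{sec:7}

Since $\bar v$ is linearly stable for all $k$ and $\lambda>1$, one might expect Theorem \ref{th:1} to hold without (\ref{eq:H}). It does not.

\begin{theorem}\label{th:3}
For every $\lambda_0>1$ there are $\lambda\in(1,\lambda_0)$, an integer $k$ and a kernel $J$ on $\R$ for which (\ref{eq:main}) has a nonconstant periodic traveling wave with nonzero speed and $v_k>0$. This solution neither dies out nor converges to $\bar v$.
\end{theorem}

We first prescribe the input $R$, then compute the response $u$, and choose $J$ last. Since $J$ must be even, the Fourier coefficients of $R$ and $u$ must have real ratios. The linear response always has a phase shift. We cancel it by quadratic interactions among five modes, which are resonant triads in the sense of weakly nonlinear wave theory \cite{Craik}.

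\head{The input.} Let $\ell$ be a large integer, $\eps=1/\ell$ and $k=\ell^8$. For $m=(n,\nu)\in\Z^2$ put $\omega_m=2\pi(n-\eps\nu)$, so that $e^{i\omega_mt}$ has period $\ell$. Let $\mathcal S$ consist of the five points in the table, labeled by the value of $\nu-n$. On $\pm\mathcal S=\mathcal S\cup(-\mathcal S)$ define $\beta_m=\nu/n$ and $h_m=\beta_m(\beta_m-1)$.
\[
\begin{array}{c|ccccc}
 &m_1&m_3&m_4&m_5&m_8\\\hline
(n,\nu)&(30,31)&(30,33)&(60,64)&(90,95)&(120,128)\\
1-1/\beta&1/31&1/11&1/16&1/19&1/16\\
8100\,h&279&891&576&475&576
\end{array}
\]
The only relations $m'+m''=m$ within $\mathcal S$ are
\begin{align}
m_1+m_4=m_5,\qquad m_1+m_3=m_4,\qquad 2m_4=m_8,\qquad m_3+m_5=m_8. \label{eq:triads}
\end{align}
A sum of at most three elements of $\pm\mathcal S$ has the form $jm_4+j'm_1$ with $|j'|\leq3$. For such a sum $\nu-n=4j+j'$, so $\nu\neq n$ unless the sum is zero.

Given $g\in\mathbb C^{\mathcal S}$, set $g_{-m}=\overline{g_m}$ and
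\[
\psi(t)=\sum_{m\in\pm\mathcal S}\psi_me^{i\omega_mt},\qquad\psi_m=\eps(\beta_m-1)g_m .
\]
All estimates below are uniform for $g$ in a fixed bounded set as $\ell\to\infty$. In particular we may assume $|\psi|\leq1/2$. The linear equation
\begin{align}
\dot v=k(1+\psi)Av-\eps^{-1}v_k\,b \label{eq:driven}
\end{align}
has a unique $\ell$-periodic solution in $\Sigma$, because its period map is a stochastic matrix with positive entries. This solution is positive and depends continuously on $g$. Let $u=v_k$, let $u_{\rm av}$ be its mean, and put
\[
\langle\varphi\rangle=\frac1{\ell u_{\rm av}}\int_0^\ell\varphi(s)u(s)\,ds,\qquad\hat u_m=\langle e^{-i\omega_ms}\rangle .
\]

Suppose we can find $g$ such that
\begin{align}
J_m:=\psi_m/\hat u_m\ \text{ is real and nonzero for }m\in\mathcal S,\qquad 2\sum_{m\in\mathcal S}|J_m|<1. \label{eq:goal}
\end{align}
Then
\[
J(x)=\frac1\ell\Big(1+2\sum_{m\in\mathcal S}J_m\cos\omega_mx\Big)\mathbf 1_{|x|\leq\ell/2}
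\]
is a kernel, and $J*u=u_{\rm av}(1+\psi)$. It follows that $u$ is not constant, and that $v(x+\eps t)$ solves (\ref{eq:main}) with $\lambda=\eps/u_{\rm av}$. It remains to arrange (\ref{eq:goal}) and to estimate $\lambda$.

\head{The response.} Let $\Psi$ be the primitive of $\psi$ with mean zero, and $\zeta(t)=t+\Psi(t)$. Let $\Gamma$ be the average of $k$ independent exponential variables of mean one, and put $\tau(s)=\zeta^{-1}(\zeta(s)+\Gamma)$. As in (\ref{eq:duh}),
\[
v_j(t)=\eps^{-1}\int_{-\infty}^tH_j\big(k\zeta(t)-k\zeta(s)\big)u(s)\,ds,\qquad j<k .
\]
For $t>s$ we have $\mathbb P(\tau(s)>t)=G(k\zeta(t)-k\zeta(s))$. Denote the density of $\tau(s)$ by $p_s(t)$. Summing over $j$, and using the last component of (\ref{eq:driven}), we get
\[
1-u(t)=\eps^{-1}\int_{-\infty}^t\mathbb P(\tau(s)>t)\,u(s)\,ds,\qquad u(t)+\eps\dot u(t)=\int_{-\infty}^tp_s(t)u(s)\,ds .
\]
We average over a period, after multiplying the second identity by $e^{-i\omega_mt}$. Since $\tau(s+\ell)=\tau(s)+\ell$, this yields
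\begin{align}
\eps/u_{\rm av}=\eps+\langle\mathbb E\tau(s)-s\rangle,\qquad(1+i\eps\omega_m)\hat u_m=\big\langle\mathbb E\,e^{-i\omega_m\tau(s)}\big\rangle. \label{eq:inv}
\end{align}

We have $\mathbb E|\Gamma-1|\leq k^{-1/2}=\eps^4$. So, with an error $O(\eps^4)$, we may replace $\tau(s)$ in (\ref{eq:inv}) by $\zeta^{-1}(\zeta(s)+1)=s+1+\Delta(s)$. Let $\Theta(s)=\Psi(s)-\Psi(s+1)$. Its Fourier coefficients are
\[
\Theta_m=\psi_m\frac{1-e^{i\omega_m}}{i\omega_m}=\eps^2h_mg_m+O(\eps^3),\qquad m\in\pm\mathcal S .
\]
The equation for $\Delta$ is $\Delta=\Theta(s)-\int_{s+1}^{s+1+\Delta}\psi$. Hence $\Delta=O(\eps^2)$. Since $\psi(s+1)=\psi(s)+O(\eps^2)$, we then get $\Delta=\Theta(1-\psi)+O(\eps^4)$. The first identity in (\ref{eq:inv}) becomes
\begin{align}
\lambda=\eps/u_{\rm av}=1+\eps+O(\eps^2), \label{eq:lam}
\end{align}
and the second becomes, for each fixed $m$,
\begin{align}
\big[(1+i\eps\omega_m)e^{i\omega_m}-1\big]\hat u_m=-i\omega_m\big\langle\Theta(1-\psi)e^{-i\omega_ms}\big\rangle+O(\eps^4). \label{eq:mom}
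\end{align}

The bracket on the left equals $2\pi i\eps(n-\nu)+O(\eps^2)$. We use (\ref{eq:mom}) three times. First, the right side is $O(\eps^2)$, so $\hat u_m=O(\eps)$ for every nonzero sum $m$ of at most three elements of $\pm\mathcal S$. Next let $m$ be a nonzero sum of at most two elements. By the first step, the average in (\ref{eq:mom}) is $\Theta_m+O(\eps^3)$ if $m\in\pm\mathcal S$, and $O(\eps^3)$ otherwise. Thus for these $m$
\begin{align}
\hat u_m=\eps\beta_mg_m+O(\eps^2)\ \text{ if }m\in\pm\mathcal S,\qquad\hat u_m=O(\eps^2)\ \text{ otherwise}. \label{eq:lin}
\end{align}
In particular $\hat u_m-\psi_m=\eps g_m+O(\eps^2)$ on $\pm\mathcal S$. Finally let $m\in\mathcal S$. By the first two steps, the average in (\ref{eq:mom}) is $\Theta_m+\eps^3B_m+O(\eps^4)$, where
\[
B_m=\sum_{m'+m''=m}h_{m'}g_{m'}g_{m''}
\]
and the sum is over ordered pairs in $\pm\mathcal S$. Dividing (\ref{eq:mom}) by $e^{i\omega_m}-1=-2\pi i\eps\nu+O(\eps^2)$, we find
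\[
\Big(1+\frac{i\eps\omega_m}{1-e^{-i\omega_m}}\Big)\hat u_m=\psi_m+\eps^2\beta_m^{-1}B_m+O(\eps^3).
\]
The imaginary part of the factor on the left is exactly $\eps\omega_m/2$. Multiply by $\overline{\hat u_m}$, take imaginary parts and use (\ref{eq:lin}). With $c_m=\pi n\beta_m^2>0$ we obtain
\begin{align}
\eps^{-3}\im\big(\psi_m\overline{\hat u_m}\big)=F_m(g)+O(\eps),\qquad F_m(g)=c_m|g_m|^2-\im\big(\overline{g_m}B_m\big). \label{eq:F}
\end{align}

\head{Canceling the phase shifts.} We index the modes by their labels and set
\[
X_1=\im(g_1g_4\overline{g_5}),\quad X_2=\im(g_1g_3\overline{g_4}),\quad X_3=\im(g_4^2\overline{g_8}),\quad X_4=\im(g_3g_5\overline{g_8}).
\]
By (\ref{eq:triads}) and $h_8=h_4$,
\begin{align*}
F_1&=c_1|g_1|^2+(h_4+h_5)X_1+(h_3+h_4)X_2,\\
F_3&=c_3|g_3|^2+(h_1+h_4)X_2+(h_4+h_5)X_4,\\
F_4&=c_4|g_4|^2+(h_1+h_5)X_1-(h_1+h_3)X_2+2h_4X_3,\\
F_5&=c_5|g_5|^2-(h_1+h_4)X_1+(h_3+h_4)X_4,\\
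F_8&=c_8|g_8|^2-h_4X_3-(h_3+h_5)X_4 .
\end{align*}
Let $F^0$ be this map with the terms $c_1|g_1|^2$ and $c_8|g_8|^2$ deleted. Restrict it to $g_4=1$, $g_5=i$, $g_3=\sqrt Z$ with $Z>0$. Then
\[
g_1=-X_1+iX_2/\sqrt Z,\qquad g_8=X_4/\sqrt Z-iX_3 .
\]
So $z=(X_1,X_2,X_3,X_4,Z)$ can be used as coordinates, and $F^0$ is an affine function of $z$.

The equations $F_1^0=F_8^0=0$ say that, for some real $Y$,
\[
X_1=(h_3+h_4)Y,\qquad X_2=-(h_4+h_5)Y,\qquad h_4X_3=-(h_3+h_5)X_4 .
\]
With $W=(h_1+h_4)Y-X_4$, the other three equations become
\[
(h_3+h_4)W=c_5,\qquad c_3Z=(h_4+h_5)W,\qquad DY=c_4+2(h_3+h_5)W,
\]
where
\begin{align*}
D&=(h_1+h_4)(h_3+h_5)-2h_1h_4-2h_3h_5\\
&=(1167930-321408-846450)/8100^2=72/8100^2 .
\end{align*}
Thus $F^0$ has exactly one zero $z_0$ in $\R^5$, and its linear part $L$ is invertible. At $z_0$ the numbers $W,Z,Y$ are positive. So is $X_4$, because $D<(h_1+h_4)(h_3+h_5)$ implies $(h_1+h_4)Y>2W$. Choose a closed ball $\mathcal B$ about $z_0$ on which $Z$, $X_1$ and $X_4$ are positive. No $g_m$ vanishes on $\mathcal B$. Every continuous map $\tilde F:\mathcal B\to\R^5$ sufficiently close to $F^0$ in the uniform norm has a zero, by Brouwer's theorem applied to $z\mapsto z-L^{-1}\tilde F(z)$.

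Let $g^\Lambda$ be obtained from $g$ by multiplying $g_3,g_4,g_5$ by $\Lambda$. Then $\Lambda^{-2}F(g^\Lambda)=F^0(g)+O(\Lambda^{-2})$ on $\mathcal B$. Fix $\Lambda$ large, and then take $\ell$ large. By (\ref{eq:F}) there is a point of $\mathcal B$ such that, for the input given by $g^\Lambda$, all five numbers $\psi_m\overline{\hat u_m}$ are real. By (\ref{eq:lin}), $\hat u_m\neq0$ and $J_m=1-1/\beta_m+O(\eps)$. The table shows that $0<J_m<1/10$ for large $\ell$. This proves (\ref{eq:goal}), and with (\ref{eq:lam}) it proves Theorem \ref{th:3}. \qed

\medskip
The wave is also a solution on the periodic box of side $3\ell$. There the range of $J$ is less than half the side, as required in \cite{CL}.

\section{Conclusions}

For $k=2$ and all $\lambda>1$, and for all $k\geq2$ when $\lambda\geq2$, the equations with a bounded symmetric kernel of finite range have only two kinds of long-time behavior: pointwise extinction, and invasion by the sustaining state. For these parameters Theorem \ref{th:1} proves the spreading conjecture of \cite{CL} in every dimension, with a radius $M$ depending on $k$, $\lambda$ and $J$. Theorem \ref{th:2} gives the conjectured fronts joining $\bar v$ to the healthy state. Theorem \ref{th:3} shows that the dichotomy cannot be extended to all $k$, $J$ and $\lambda>1$.

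Several questions remain open. We have not shown that the fronts are unique or stable. For $k\geq3$ and $1<\lambda<2$ the proof of Theorem \ref{th:1} still applies whenever $\kappa<1$, but we do not know the exact range in which the dichotomy holds. For these $k$ and $\lambda$ we have also not identified the state behind the wave of Theorem \ref{th:2}. Finally, the periodic waves of Theorem \ref{th:3} do not contradict the spreading conjecture, which may hold for all $k$ and all $\lambda>1$.

\end{document}
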